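# A Short Proof of the Contextual Memory Separation in Neural Sequence Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anschuetz, Hu, Huang, and Gao introduced a translation task that a quantum recurrent network performs with $n$ modes, but for which a locally Lipschitz classical online model needs a latent space of dimension at least $n(n-3)/2$. Their proof combines a rank theorem for Lipschitz maps with a family of Mermin–Peres magic squares. Here we give a short proof that needs neither. Lebesgue's covering theorem yields three prefixes that a small model confuses, and one identity among three displacement operators shows that such a model can be correct only if $\sqrt2$ is rational. The task and the sequence length are unchanged. The bound improves to $n(n-1)/2$, and the memory updates need only be continuous.

## I. Introduction

Most known advantages of quantum over classical machine learning rest on conjectures from complexity theory. Separations in memory are an exception, since they can be derived unconditionally from quantum contextuality [1, 2]. For neural networks this was done by Anschuetz, Hu, Huang, and Gao [1], who studied *stabilizer measurement translation*: given descriptions of $n+2$ successive measurements on $n$ bosonic modes, produce outcomes that quantum mechanics allows. An $n$-mode quantum network does this by carrying out the measurements. The main theorem of Ref. [1] (Theorem 1 there, stated formally as Theorem 2) is that no locally Lipschitz online model can do so with fewer than $n(n-3)/2$ latent dimensions.

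The proof of that theorem, however, has several stages. The inputs are relabeled so that a particular squeezed state is a point of maximal Jacobian rank. A rank theorem for Lipschitz maps gives a fiber through this point, and a dimension count discards rescaled descriptions of a single state. Nine stabilizers are then arranged in a magic square, and a case analysis on their phases selects the final measurements. Anschuetz and Gao later obtained larger separations on a related task with longer sequences [3]. Their argument again uses magic squares and a fiber bundle, and it assumes twice differentiable cells with nondegenerate Jacobians.

Here we prove the theorem from two short lemmas, with no derivatives, magic square, or case analysis. Two observations make this possible. First, we prepare states with only $n-1$ tokens and keep the $n$th for testing the model. No distinguished state is then needed, so it does not matter where the model's memory fails to be injective. Second, we run the same test at the two scales $1$ and $\sqrt2$, which disposes of all stabilizer phases at once.

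The overall plan is inherited. Confusing several preparations and then exposing the confusion by further measurements is the method of Karanjai, Wallman, and Bartlett [4], and its use with triples of graph states is due to Refs. [1, 3]. Related bounds for finite memories appear in Refs. [5, 6]. Signs arising from the Weyl relations are a familiar source of contextuality [7–9], and triangles of displacements were used for this purpose by Asadian *et al.* [10]. Our topological lemma is a standard kind of consequence of Lebesgue's theorem. For Euclidean latent spaces it also follows from a theorem of Dybowski and Górka [11, Theorem B]. We include its proof.

## II. Classical and Quantum Sequence Models

### A. Online Sequence Models

An *online model* has a latent manifold $L$, equipped with a metric, and a fixed initial state $\lambda_0\in L$. On reading the $i$th token $s_i$, it computes
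$$(y_i,\lambda_i)=\mathcal F_i(s_i,\lambda_{i-1})$$
and outputs $y_i$. We call $(s_i,\lambda_{i-1})\mapsto\lambda_i$ the $i$th *memory update*.

In Ref. [1] the cells $\mathcal F_i$ are locally Lipschitz (see Sec. II A and step 1 of Appendix B 1 there), and the map $\mathcal F$ in the formal theorem is the composition of the first $n$ cells. We assume only that the first $n-1$ memory updates are continuous. The outputs and the remaining cells may be arbitrary functions.

Performance is measured by the *backward empirical cross entropy*, an average of terms $-p_{\rm model}(y|s)\log p_{\rm task}(y|s)$ over a finite data set. As in Ref. [1], it is infinite when the model gives weight to an incorrect translation of an input in that set.

### B. Stabilizer Measurement Translation

Consider $n$ modes with $[\hat q_j,\hat p_k]=\frac{i}{2}\delta_{jk}$. A *quadrature* is a real linear combination of the $\hat q_j$ and $\hat p_j$. A token is any vector in $\mathbb R^{2n}$, and we identify it with the quadrature having those coefficients.

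**Definition 1 (Stabilizer measurement translation [1, Appendix B]).** The input is a sequence of quadratures $\hat s_1,\dots,\hat s_{n+2}$. A translation $y_1,\dots,y_{n+2}$ is *correct* if it is a possible sequence of outcomes when
$$\hat s_1,\ \dots,\ \hat s_n,\ e^{i\hat s_{n+1}},\ e^{i\hat s_{n+2}}$$
are measured in this order, starting from a fixed state.

This is the $(2,n)$ task of the formal theorem of Ref. [1], called $(n+2,n)$ in its main text. The initial state there is a Gottesman–Kitaev–Preskill state or an infinitely squeezed state. The choice plays no role below. We record the last two outcomes as unit complex numbers.

## III. A Bound on Stabilizer Measurement Translation

We state the result and sketch the idea here. The complete proof is in Appendix A.

**Theorem 1 (Online memory lower bound, informal).** *An online model with continuous memory updates and $\dim L<n(n-1)/2$ has infinite backward cross entropy on stabilizer measurement translation.*

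*Proof sketch.* Symmetric matrices of size $n-1$ have $n(n-1)/2$ parameters, and each describes a graph state that $n-1$ tokens prepare. A smaller continuous memory must confuse three of these preparations. They can be chosen to give definite values to quadratures $P_1,P_2,P_3$, respectively, with
$$[P_1,P_2]=[P_2,P_3]=[P_3,P_1]=2\pi i. \tag{1}$$
The simplest such triple is $\hat p+2\pi\hat q$, $\ \hat p-2\pi\hat q$, and $-2\hat p$.

Now ask for the outcomes of $P_1+P_2+P_3$, $e^{itP_1}$, and $e^{itP_2}$, where $t^2$ is an integer. The first preparation fixes the outcome of $e^{itP_1}$, the second fixes that of $e^{itP_2}$, and the third fixes their product. The three demands agree only if $e^{it\theta}=(-1)^{t^2}$, for a real number $\theta$ to which the model is committed before it sees $t$. No $\theta$ works for both $t=1$ and $t=\sqrt2$. ∎

## IV. Outlook

The quadratic separation uses little about the classical model: a continuous map into too few dimensions identifies three suitable inputs. The contextuality behind it is the single sign in Eq. (A1) below. The quadratic order cannot be improved for the models of Sec. II A, since one of them can store its whole input in $2n(n+2)$ coordinates.

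Like the original argument, ours concerns exact outputs and ideal measurements, and a finite precision version would be of interest. We have not treated the separate encoder-decoder bound of Ref. [1], which involves a modified task and an additional rank hypothesis.

## Appendix A: Proof of the Expressivity Separation

Say that an operator $O$ *has value* $o$ in a state $\psi$ if $O\psi=o\psi$. As in Ref. [1], measurements are ideal and eigenstates need not be normalizable. Values respect sums, products, and exponentials. The only fact we use about measurement is the usual stabilizer update rule:

> **(M)** Measuring $O$ leaves $O$ with the outcome as its value, and preserves the value of every operator that commutes with $O$.

We also use two textbook facts from topology.

> **(T1)** *Lebesgue's covering theorem.* If finitely many open sets cover an $N$-dimensional cube, and no point lies in more than $N$ of them, then one of them meets two opposite faces. (This is [12, Theorem 1.8.20], applied to a closed shrinking of the cover.)
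>
> **(T2)** A compact subset of a $d$-dimensional manifold has finite open covers by sets of arbitrarily small diameter, with no point in more than $d+1$ of the sets [12, Chapter 1].

The first lemma finds three inputs that the model confuses. The second gives the test that it then fails.

**Lemma 1 (A small memory confuses three inputs).** *Let $K=[-2\pi,2\pi]^N$, and let $f:K\to L$ be continuous with $\dim L<N$. Then there are three points of $K$ with the same image, at which some one coordinate takes the values $2\pi$, $-2\pi$, and $0$.*

*Proof.* Cover $f(K)$ as in (T2) by sets of diameter less than $\varepsilon$. The connected components of their preimages are open in $K$ and cover it, and no point lies in more than $\dim L+1\le N$ of them. By (T1), applied to a finite subcover, some component meets two opposite faces $z_j=\pm2\pi$. Being connected, it also meets $z_j=0$. This gives three points with the required $j$th coordinates whose images are within $\varepsilon$ of one another. Let $\varepsilon\to0$ along a sequence for which $j$ is constant and the three points converge. By continuity, the limits have the same image. ∎

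**Lemma 2 (Three states with no common translation).** *Let $P_1,P_2,P_3$ be quadratures satisfying Eq. (1), and let $S=P_1+P_2+P_3$. For each $j$, let $\psi_j$ be a state in which $P_j$ has a value $a_j$. Then for every $\sigma\in\mathbb R$ there is a $t\in\{1,\sqrt2\}$ such that no outcome $(\sigma,u,v)$ of measuring $S,e^{itP_1},e^{itP_2}$ in turn is possible in all three states.*

*Proof.* Let $t\in\{1,\sqrt2\}$ and $U_j=e^{itP_j}$. By Eq. (1), $S$ commutes with each $P_j$. Since $t^2$ is an integer, the Weyl relation $e^{iX}e^{iY}=e^{-[X,Y]/2}e^{i(X+Y)}$ gives
$$U_jU_k=(-1)^{t^2}e^{it(P_j+P_k)}=U_kU_j\qquad(j\ne k).$$
Thus $S,U_1,U_2,U_3$ all commute. As $P_3$ commutes with $P_1+P_2$, we also have
$$U_1U_2U_3=(-1)^{t^2}e^{itS}. \tag{A1}$$

Suppose that $(\sigma,u,v)$ is possible in all three states. By (M), in the final state reached from $\psi_j$ the operators $S,U_1,U_2$ have values $\sigma,u,v$, and $U_j$ still has value $e^{ita_j}$. Taking $j=1,2,3$, and using Eq. (A1) for $j=3$, we get
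$$u=e^{ita_1},\qquad v=e^{ita_2},\qquad uv\,e^{ita_3}=(-1)^{t^2}e^{it\sigma}.$$
Hence $e^{it\theta}=(-1)^{t^2}$, where $\theta=a_1+a_2+a_3-\sigma$. If this held for both values of $t$, then $\theta$ would be an odd multiple of $\pi$ and $\sqrt2\,\theta$ an even multiple of $\pi$. This would make $\sqrt2$ rational. ∎

**Theorem 2 (Online memory lower bound).** *Let $n\ge2$. Consider an online model whose first $n-1$ memory updates are continuous, with $\dim L<n(n-1)/2$. Then there are six inputs to the task of Definition 1, at least one of which the model translates incorrectly. Its backward empirical cross entropy is therefore infinite on any finite data set containing them.*

*Proof.* Let $m=n-1$, and let $\hat q,\hat p$ be the vectors of position and momentum operators of the first $m$ modes. For a real symmetric $m\times m$ matrix $A$ and $x\in\mathbb R^m$, put $\hat s_A(x)=x^{\mathsf T}(\hat p+A\hat q)$. Then
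$$[\hat s_A(x),\hat s_B(x')]=\tfrac i2\,x^{\mathsf T}(A-B)\,x'. \tag{A2}$$
Call the tokens $\hat s_A(e_1),\dots,\hat s_A(e_m)$ the *prefix* $A$, where the $e_j$ are the standard basis vectors. These tokens commute, so by (M) every $\hat s_A(x)$ has a value once they have been measured. Let $f(A)\in L$ be the latent state after the model reads this prefix. The map $f$ is continuous.

The $N=n(n-1)/2$ numbers
$$(e_j+e_k)^{\mathsf T}A\,(e_j+e_k)=A_{jj}+A_{kk}+2A_{jk},\qquad 1\le j\le k\le m,$$
determine $A$, so they are linear coordinates on the symmetric matrices. In these coordinates, Lemma 1 gives matrices $A,B,C$ and a vector $x=e_j+e_k$ with
$$f(A)=f(B)=f(C),\qquad x^{\mathsf T}Ax=2\pi,\quad x^{\mathsf T}Bx=-2\pi,\quad x^{\mathsf T}Cx=0.$$
By Eq. (A2), the quadratures
$$P_1=\hat s_A(x),\qquad P_2=\hat s_B(x),\qquad P_3=-2\,\hat s_C(x)$$
satisfy Eq. (1). Let $S$ be their sum. The six inputs consist of one of the prefixes $A,B,C$ followed by the tokens
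$$S,\quad tP_1,\quad tP_2,\qquad\text{with } t\in\{1,\sqrt2\}.$$
Each has length $n+2$, and its last three tokens call for measurements of $S$, $e^{itP_1}$, and $e^{itP_2}$.

Suppose that the model translates all six correctly. Its outputs on the three prefixes do not depend on $t$. They determine post-measurement states $\psi_1,\psi_2,\psi_3$ in which $P_1,P_2,P_3$, respectively, have values. Since the three prefixes lead to the same latent state, the model answers $S$ with the same number $\sigma$ on all six inputs, and its last two answers $u_t,v_t$ depend only on $t$. So for both values of $t$, the outcome $(\sigma,u_t,v_t)$ is possible in all three states. This contradicts Lemma 2. ∎

Locally Lipschitz cells are continuous and $n(n-3)/2<n(n-1)/2$, so Theorem 2 contains the main theorem of Ref. [1]. Randomized models are covered in the same sense as there. For every value of the model's random vector, Theorem 2 gives an input, which may depend on that value, on which the resulting deterministic model errs.
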